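# A modulus-based bisection method with polylogarithmic complexity for complementarity problems with an $H_+$-matrix and a diagonal monotone nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bisection method is proposed for the nonlinear complementarity problem with $f(x)=Ax+\Phi(x)+q$, where $A$ is a possibly nonsymmetric $H_+$-matrix and $\Phi$ is diagonal, continuous and nondecreasing. The method reduces an a priori error bound by a factor $\varepsilon$ using $O(\log(1/\varepsilon))$ evaluations of $f$ and $O(\log(2K)\log(1/\varepsilon))$ linear solves with diagonal shifts of $A$. Here $K$ is the condition number of the comparison matrix of $A$. These bounds do not depend on $\Phi$, and they depend on the dimension $n$ only through $K$. If $A$ is an $M$-matrix and $\Phi$ is also concave, a second method reduces the bound by the factor $3/4$ with every solve. The best earlier bounds known to us for linear problems are $\tilde O(\sqrt n)$ solves for $H_+$-matrices and $\tilde O(n^{1/3})$ solves for symmetric $M$-matrices. With known randomized linear solvers, the first method runs in time nearly linear in the number of nonzeros of $A$, up to factors polylogarithmic in $n$, $K$ and $1/\varepsilon$.

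**Keywords:** Nonlinear complementarity problem; Modulus-based decomposition; $H_+$-matrix; Maximum principle; Iteration complexity

## 1. Introduction

We study the nonlinear complementarity problem (NCP for short)

$$\text{find } x\in\mathbb R^n\quad\text{s.t.}\quad x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0,\tag{1.1}$$

mainly for mappings of the form

$$f(x)=Ax+\Phi(x)+q,\qquad \Phi(x)=(\Phi_1(x_1),\dots,\Phi_n(x_n))^T,\tag{1.2}$$

where each $\Phi_i:[0,\infty)\to\mathbb R$ is continuous and nondecreasing. For $\Phi=0$ this is a linear complementarity problem (LCP for short). The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. Such problems arise from obstacle problems, free boundary problems and optimal stopping.

They are also the standard setting for modulus-based matrix splitting methods. Bai [1] introduced these methods for LCP, and they were extended to (1.2) in [2–4]. An iteration solves a linear system whose matrix is $A$, or a part of $A$, plus a diagonal parameter matrix $\Omega$. The proved contraction factors approach one as $A$ becomes ill conditioned, and the review [5] lists adaptive parameter selection among the open challenges. Zhang and Peng [6] pointed out that these methods can also lose their advantage when $f$ is highly nonlinear. They proposed a derivative-free line search for the modulus equation and proved convergence, without a rate, assuming that its generalized Jacobians are uniformly positive definite. This leads to the following question. Can $\Omega$ be chosen so that the number of iterations is almost independent of both the conditioning and the nonlinearity?

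Even for LCP, the known bounds on the number of linear solves are polynomial. Pivoting methods find an exact solution in $O(n)$ steps for $M$-matrices and $H_+$-matrices [7,8]. An $H_+$-matrix becomes positive definite after a diagonal scaling [9], so interior-point methods need $\tilde O(\sqrt n)$ solves [10]. Here $\tilde O$ hides logarithmic factors in the dimension, the data and the accuracy. The recent work of Ma, Végh and Vladu [11] improves the dependence on the handicap for sufficient matrices, but keeps the factor $\sqrt n$ in the monotone case. The closest result is due to Vladu [12], who obtained $\tilde O(n^{1/3})$ solves for symmetric $M$-matrices.

A different line of work treats symmetric problems by graph algorithms. Cohen, Mądry, Tsipras and Vladu [13] approximately minimize a diagonally dominant quadratic over a box in nearly linear time. Chen, Peng and Wang [14] solve Laplacian problems with sign constraints in nearly linear time. Flow problems with separable convex costs can be solved in almost linear time [15]. These algorithms rely on an underlying minimization problem, which is absent when $A$ is nonsymmetric, and they do not reduce the problem to a few linear systems.

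In this paper we answer the question above for all problems (1.1)–(1.2) with an $H_+$-matrix. Put $K=\|A\|_\infty\|\langle A\rangle^{-1}\|_\infty$, and measure the error in the maximum norm relative to the a priori bound $\|\langle A\rangle^{-1}\|_\infty\|f(0)\|_\infty$.

1. After one solve with $\langle A\rangle$, accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations of $f$ and $O(\log(2K)\log(1/\varepsilon))$ solves with matrices $A+\Omega$. No derivative or Lipschitz constant of $\Phi$ is needed (Theorem 3.3 and Corollary 3.4).
2. If $A$ is an $M$-matrix and each $\Phi_i$ is also concave, $O(\log(1/\varepsilon))$ solves with principal submatrices of $A+\Omega$ suffice, with an absolute constant. This covers every LCP with a nonsingular $M$-matrix (Theorem 3.6).
3. A polylogarithmic bound persists if $Ax+q$ is replaced by a nonlinear mapping that is strongly monotone and Lipschitz continuous in the energy norm of a symmetric $H_+$-matrix. The bound is then multiplied by the squared ratio of these two constants (Theorem 3.7).
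4. Given a bound on $K$, problem (1.1)–(1.2) can be solved in nearly linear expected time. For symmetric strictly diagonally dominant $A$ it can also be solved in polylogarithmic parallel time (Corollary 4.2).

Several ingredients are classical. The outer iteration follows the proximity-scaling idea of Hochbaum and Shanthikumar [16]. The inner iteration follows an exponential penalty path [17], and the stability of the derivatives of exponentials under bounded steps has been exploited in [13,18]. The maximum principle for diagonally dominant matrices is also old [19]. What we add is that this principle keeps *unconstrained* Newton steps inside a componentwise neighborhood of the penalty path. The penalty parameter can therefore be decreased by a fixed factor at every step, in any dimension.

Section 2 describes the methods and Section 3 proves their convergence rates. Section 4 discusses the computational cost, and Section 5 contains some final remarks.

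## 2. The modulus-based bisection method

From now on $\|\cdot\|$ denotes the maximum norm and the induced matrix norm. The vector of ones is $\mathbf 1$, and $x_+=\max\{x,0\}$. Inequalities, absolute values and scalar functions act componentwise.

**Assumption 2.1.**

(a) Each $\Phi_i$ is continuous and nondecreasing on $[0,\infty)$.

(b) There is $\kappa\ge1$ such that $\;1+\sum_{j\ne i}|a_{ij}|\le a_{ii}\le\kappa\;$ for all $i$.

For an $H_+$-matrix, part (b) is only a normalization. Let

$$v=\langle A\rangle^{-1}\mathbf 1>0,\qquad V=\operatorname{diag}(v).\tag{2.1}$$

The substitution $x=V\xi$ replaces $A$ by $AV$, which satisfies (b) with $\kappa=\max_ia_{ii}v_i\le K$. It preserves (a), the value $f(0)$, the signs of the entries of $A$, and the concavity of $\Phi$ if present. Since $AV+\Omega=(A+\Omega V^{-1})V$, it also preserves the form of the linear systems.

**Lemma 2.2.** *Let Assumption 2.1 hold.*

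*(i) We have $\|A\|\le2\kappa$. If $y_i=\|y\|$, then $(Ay)_i\ge\|y\|$.*

*(ii) If $\Omega\ge0$ is diagonal, $b\ge0$ is a scalar and $|(A+\Omega)d|\le b\,\Omega\mathbf 1$, then $\|d\|\le b$.*

*(iii) Problem (1.1)–(1.2) has a unique solution $x^*$, and $\|x^*\|\le\|f(0)\|$.*

**Proof.** Part (i) is immediate from (b). For (ii), after changing the sign of $d$ we may choose $i$ with $d_i=\|d\|$. Then (i) gives $(1+\omega_i)\|d\|\le b\,\omega_i$, where $\omega_i$ is the $i$th diagonal entry of $\Omega$.

For (iii), given $y\ge0$, let $S_i(y)$ solve the scalar complementarity problem for the function

$$\tau\mapsto a_{ii}\tau+\Phi_i(\tau)+q_i+\sum_{j\ne i}a_{ij}y_j .$$

This function is continuous and increases with slope at least $a_{ii}$. Hence $S_i(y)$ is well defined, and

$$|S_i(y)-S_i(y')|\le a_{ii}^{-1}\sum_{j\ne i}|a_{ij}|\,\|y-y'\|\le(1-1/\kappa)\|y-y'\|.$$

Thus $S$ has a unique fixed point in $\mathbb R^n_+$, and its fixed points are exactly the solutions. Finally, if $x_i^*=\|x^*\|>0$, then $0=f_i(x^*)\ge(Ax^*)_i+f_i(0)\ge\|x^*\|-\|f(0)\|$. □

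The next theorem shows that a single value of $f$ determines a linear problem whose solution halves the error bound in all components at once.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $x\ge0$ and $r>0$ satisfy $\|x^*-x\|\le r$. Put $y=(x^*-x)/r$, and let $c$ be the projection of $f(x)/r$ onto $[-2\kappa,2\kappa]^n$. Then $\|y\|\le1$ and, for all $i$,*

$$y_i>0\ \Rightarrow\ (Ay+c)_i\le0,\qquad y_i<0\ \Rightarrow\ (Ay+c)_i\ge0.\tag{2.2}$$

*Moreover, $\|y-z\|\le\frac12$ for every solution $z\in[-\frac12,\frac12]^n$ of the box-constrained LCP*

$$z_i<\tfrac12\ \Rightarrow\ (Az+c)_i\ge0,\qquad z_i>-\tfrac12\ \Rightarrow\ (Az+c)_i\le0.\tag{2.3}$$

**Proof.** If $y_i>0$, then $x_i^*>x_i\ge0$. Complementarity and the monotonicity of $\Phi_i$ give $0=f_i(x^*)\ge f_i(x)+r(Ay)_i$. If $y_i<0$, then $0\le f_i(x^*)\le f_i(x)+r(Ay)_i$. The projection onto $[-2\kappa,2\kappa]$ is nondecreasing and fixes $-(Ay)_i$, by Lemma 2.2(i). This proves (2.2).

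Suppose that $\Delta=\|y-z\|>\frac12$. Conditions (2.2) and (2.3) are invariant under $(y,z,c)\mapsto(-y,-z,-c)$, so we may assume that $y_i-z_i=\Delta$ for some $i$. Then $y_i>0$ and $z_i<\frac12$. Lemma 2.2(i) gives $0\ge(Ay+c)_i\ge\Delta+(Az+c)_i>0$, a contradiction. □

It remains to solve (2.3) to constant accuracy. For a parameter $t>0$, write $t(Az+c)+u=0$. In the modulus decomposition of $u$, the vectors $\frac12(|u|+u)$ and $\frac12(|u|-u)$ are the multipliers of the upper and lower bounds.

We replace $|u|$ by $\sqrt{u^2+\delta^2}$ and set $u=\delta\sinh w$ with $w=tz$. The multipliers become $\frac\delta2e^{\pm w}$. For $\delta=e^{-t/2}$ they equal $\frac12e^{t(z-1/2)}$ and $\frac12e^{-t(z+1/2)}$, which are exponential penalties for the two bounds. This gives the smooth system

$$G_\delta(w):=Aw+tc+\delta\sinh w=0.\tag{2.4}$$

Its Jacobian is $A+\Omega$, where the diagonal of $\Omega$ is the smoothed modulus $\sqrt{u^2+\delta^2}=\delta\cosh w$. Algorithm 1 follows (2.4) from a large value of $\delta$ down to $e^{-t/2}$, with one Newton step for each value.

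---

**Algorithm 1** The modulus-based bisection method.

**s0.** Choose $x^0\ge0$ and $r_0\ge\|x^0-x^*\|$, for instance $x^0=0$ and $r_0=\|f(0)\|$. Choose a positive tolerance and $t\ge8\ln(64\kappa)$. Let $N$ be the smallest integer with $(5/4)^Ne^{-t/2}\ge10\kappa t$. Set $k:=0$ and

$$\vartheta=\frac12+\frac{\ln(8\kappa t)}{t},\qquad \delta_j=(5/4)^{N-j}e^{-t/2}\quad(0\le j\le N).$$

**s1.** If $r_k$ is below the tolerance, stop. Otherwise let $c$ be the projection of $f(x^k)/r_k$ onto $[-2\kappa,2\kappa]^n$, and set $w^0=0$.

**s2.** For $j=1,\dots,N$, put $\Omega_j=\delta_j\operatorname{diag}(\cosh w^{j-1})$, find $d^j$ such that

$$\|(A+\Omega_j)d^j+G_{\delta_j}(w^{j-1})\|\le\delta_j/100,\tag{2.5}$$

and set $w^j=w^{j-1}+d^j$.

**s3.** Set $x^{k+1}=(x^k+r_kw^N/t)_+$, $r_{k+1}=\vartheta r_k$ and $k:=k+1$. Go to **s1**.

---

**Remark 2.4.** Let $\ell=\ln(64\kappa)$. The function $\ln(8\kappa t)/t$ decreases for $t\ge8\ell$, and its value at $8\ell$ is $(\ell+\ln\ell)/(8\ell)\le\frac14$. Moreover, $t>33$ and $\delta_0<12.5\,\kappa t$. Hence

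$$\tfrac12<\vartheta\le\tfrac34,\qquad N<\frac{3t/4+\ln(12.5/8)}{\ln(5/4)}\le4t.\tag{2.6}$$

If $A$ is an $M$-matrix and $\Phi$ is concave, the iterates can be kept feasible and the inner loop can be replaced by one solve.

---

**Algorithm 2** The one-sided method.

**s0.** Choose a positive tolerance. Set $r_0=\|f(0)\|$, $x^0=r_0\mathbf 1$ and $k:=0$.

**s1.** If $r_k$ is below the tolerance, stop. Otherwise put $h=r_k/2$, $J=\{i:x_i^k\ge h\}$ and

$$\omega_i=h^{-1}\max\{f_i(x^k),\ \Phi_i(x_i^k)-\Phi_i(x_i^k-h)\},\qquad i\in J.\tag{2.7}$$

**s2.** Solve $(A_{JJ}+\operatorname{diag}(\omega))\,d_J=f_J(x^k)$ exactly, and set $d_i=0$ for $i\notin J$.

**s3.** Set $x^{k+1}=x^k-d$, $r_{k+1}=\frac34r_k$ and $k:=k+1$. Go to **s1**.

---

## 3. Convergence analysis

We first show that the inner iterates of Algorithm 1 stay close to the path (2.4) in every component. Assumption 2.1(b) is in force in the next two lemmas.

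**Lemma 3.1.** *For $j=0,\dots,N$,*

$$|G_{\delta_j}(w^j)|\le\tfrac15\delta_j\cosh w^j.\tag{3.1}$$

**Proof.** For $j=0$ we have $\|G_{\delta_0}(0)\|=t\|c\|\le2\kappa t\le\delta_0/5$.

Suppose that (3.1) holds for $j-1$. Write $w=w^{j-1}$, $d=d^j$, $w'=w+d$ and $\delta=\delta_j$. Since $\delta_{j-1}=\frac54\delta$, we have $G_\delta(w)=G_{\delta_{j-1}}(w)-\frac14\delta\sinh w$. Therefore

$$|G_\delta(w)|\le\tfrac14\delta\cosh w+\tfrac14\delta\cosh w=\tfrac12\Omega_j\mathbf 1.\tag{3.2}$$

Let $\eta=(A+\Omega_j)d+G_\delta(w)$. By (2.5), $|\eta|\le0.01\,\delta\mathbf 1\le0.01\,\Omega_j\mathbf 1$. Thus $|(A+\Omega_j)d|\le0.51\,\Omega_j\mathbf 1$, and Lemma 2.2(ii) gives $\|d\|\le0.51$.

The linear part of $G_\delta$ contributes nothing to the Newton remainder. With $\psi(\tau)=1-(1-\tau)e^\tau$, we have componentwise

$$G_\delta(w')-\eta=\delta(\sinh w'-\sinh w-d\cosh w)=\frac\delta2\left(e^{w'}\psi(-d)-e^{-w'}\psi(d)\right).$$

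Since $\psi(0)=0$ and $\psi'(\tau)=\tau e^\tau$, we have $0\le\psi(\tau)\le\psi(0.51)<0.19$ for $|\tau|\le0.51$. Hence

$$|G_\delta(w')|\le0.01\,\delta\mathbf 1+0.19\,\delta\cosh w'\le\tfrac15\delta\cosh w'.\qquad\square$$

**Lemma 3.2.** *For $j=0,\dots,N$,*

$$\delta_je^{\|w^j\|}\le\max\{e\,\delta_j,\ 8\kappa t\}.\tag{3.3}$$

*Moreover, if $\|y\|\le1$ and $y$ satisfies (2.2), then $\|y-w^N/t\|\le\vartheta$.*

**Proof.** Write $w=w^j$ and $\delta=\delta_j$. Inequality (3.1) implies

$$-\delta e^{w}\le Aw+tc\le-\delta\left(\tfrac25e^{w}-\tfrac35e^{-w}\right).\tag{3.4}$$

Both (3.1) and (2.2) are invariant under $(w,y,c)\mapsto(-w,-y,-c)$. In each of the two arguments below we may therefore assume that the norm in question is attained at a positive component.

If $\|w\|\le1$, then (3.3) is clear. Otherwise let $w_i=\|w\|>1$. Then $\frac25e^{w_i}-\frac35e^{-w_i}\ge\frac14e^{w_i}$, and $(Aw)_i\ge0$ by Lemma 2.2(i). The right inequality in (3.4) gives $\frac14\delta e^{w_i}\le-tc_i\le2\kappa t$. This proves (3.3).

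Now let $j=N$, so that $\delta=e^{-t/2}$. By (3.3),

$$\|w\|\le t/2+\ln(8\kappa t)=\vartheta t.$$

Suppose that $\Delta=\|ty-w\|>\vartheta t$, and let $ty_i-w_i=\Delta$. Then $ty_i=w_i+\Delta>0$, so $(Ay+c)_i\le0$ by (2.2). Also $w_i\le t-\Delta<t/2$, so $\delta e^{w_i}<1$. Lemma 2.2(i) and the left inequality in (3.4) now give

$$0\ge t(Ay+c)_i=\big(A(ty-w)\big)_i+(Aw+tc)_i\ge\Delta-1.$$

This is impossible, because $\Delta>t/2>1$. □

We can now prove the main result.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds. The iterates of Algorithm 1 satisfy*

$$x^k\ge0,\qquad\|x^k-x^*\|\le\vartheta^kr_0\le(3/4)^kr_0.$$

*Each iteration uses one evaluation of $f$ and at most $4t$ linear solves of accuracy (2.5). For $t=8\ln(64\kappa)$ this is at most $32\ln(64\kappa)$ solves.*

**Proof.** Assume that $x^k\ge0$ and $\|x^k-x^*\|\le r_k$, which holds for $k=0$. By Theorem 2.3, the vector $y=(x^*-x^k)/r_k$ satisfies the hypotheses of Lemma 3.2. Hence

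$$\|x^k+r_kw^N/t-x^*\|\le\vartheta r_k.$$

Since $x^*\ge0$, taking the positive part does not increase the error in any component. This completes the induction. The remaining claims follow from (2.6). □

**Corollary 3.4.** *Let $A$ be an $H_+$-matrix and let Assumption 2.1(a) hold. For $\varepsilon\in(0,1)$ put $k=\lceil\ln(1/\varepsilon)/\ln(4/3)\rceil$. A point $x\ge0$ with*

$$\|x-x^*\|\le\varepsilon\,\|\langle A\rangle^{-1}\|\,\|f(0)\|\tag{3.5}$$

*can be computed with one solve with $\langle A\rangle$, at most $k$ evaluations of $f$, and at most $32k\ln(64K)$ solves with matrices $A+\Omega$, where $\Omega$ is positive diagonal.*

**Proof.** Apply Theorem 3.3 after the scaling (2.1), with $x^0=0$ and $r_0=\|f(0)\|$. Then use $\kappa\le K$ and $\|v\|=\|\langle A\rangle^{-1}\|$. □

**Remark 3.5.**

(1) As $t\to\infty$, the factor $\vartheta$ tends to $\frac12$. No deterministic method has a better factor per evaluation, even for $n=1$. Take $A=1$, $q=0$ and $-1\le\Phi\le0$ with $\Phi(0)=-1$, and start with the interval $(0,1)$. Answer $\Phi=-1$ at query points up to the midpoint of the current interval, and $\Phi=0$ at larger ones. After $k$ queries, an interval of length at least $2^{-k}$ remains. Each of its interior points is the solution for some continuous nondecreasing $\Phi$ consistent with the answers.

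(2) The convergence proof uses the problem only through (2.2). It therefore applies to two-sided bounds $0\le x\le\bar x$, if the positive part in s3 is replaced by the projection onto this box. It also applies to a discontinuous nondecreasing $\Phi$, if solutions are defined by filling in the jumps of its graph.

For Algorithm 2 the dependence on $\kappa$ disappears.

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, that $a_{ij}\le0$ for $i\ne j$, and that each $\Phi_i$ is concave. The iterates of Algorithm 2 satisfy*

$$x^k\ge0,\qquad f(x^k)\ge0,\qquad 0\le x^k-x^*\le(3/4)^k\|f(0)\|\,\mathbf 1.$$

*Consequently, for any nonsingular $M$-matrix $A$ and such $\Phi$, accuracy (3.5) is reached with at most $1+\lceil\ln(1/\varepsilon)/\ln(4/3)\rceil$ linear solves.*

**Proof.** Call $x$ feasible if $x\ge0$ and $f(x)\ge0$. Every feasible $x$ satisfies $x\ge x^*$. Otherwise, let $x^*-x$ attain its positive maximum at $i$. The signs of the entries of $A$ and $A\mathbf 1\ge\mathbf 1$ give $(A(x^*-x))_i>0$. Since $x_i^*>0$, we obtain $0=f_i(x^*)>f_i(x)\ge0$, a contradiction.

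The point $x^0$ is feasible, because $f(x^0)\ge r_0A\mathbf 1+f(0)\ge0$. Also $x^0-x^*\le r_0\mathbf 1$. Assume that $x=x^k$ is feasible and that $y=x-x^*$ satisfies $y\le r_k\mathbf 1=2h\mathbf 1$. Put

$$B=A_{JJ}+\operatorname{diag}(\omega),\qquad p_i(\tau)=\Phi_i(x_i)-\Phi_i(x_i-\tau)\quad(0\le\tau\le x_i).$$

The matrix $B$ is a nonsingular $M$-matrix, so $B^{-1}\ge0$. Each $p_i$ is convex and nondecreasing, with $p_i(0)=0$.

We first show that $x-d$ is feasible. By (2.7), $B(h\mathbf 1)\ge f_J(x)\ge0$. Hence $0\le d\le h\mathbf 1$ and $x-d\ge0$. For $i\in J$, convexity gives $p_i(d_i)\le p_i(h)d_i/h\le\omega_id_i$, and so

$$f_i(x-d)=f_i(x)-(Ad)_i-p_i(d_i)\ge f_i(x)-(Bd_J)_i=0.$$

For $i\notin J$ we have $d_i=0$ and $(Ad)_i\le0$. Thus $f_i(x-d)\ge f_i(x)\ge0$.

We next estimate the new error. Since $f(x^*)\ge0$,

$$(Ay)_i\le f_i(x)-p_i(y_i).\tag{3.6}$$

For $i\in J$ we also have

$$\omega_i(y_i-h)\le f_i(x)+p_i(y_i).\tag{3.7}$$

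This is clear if $y_i\le h$. If $h<y_i\le2h$, the left side is at most $\omega_ih=\max\{f_i(x),p_i(h)\}$, and $p_i(h)\le p_i(y_i)$.

Let $z=y-h\mathbf 1-2d$. For $i\notin J$ we have $z_i\le x_i-h<0$. For $i\in J$, (3.6) and (3.7) give

$$(Az)_i+\omega_iz_i=(Ay)_i-h(A\mathbf 1)_i+\omega_i(y_i-h)-2f_i(x)\le0.$$

The columns outside $J$ contribute nonnegative terms to $(Az)_i$. Hence $Bz_J\le0$, and so $z\le0$. This says that $d\ge(y-h\mathbf 1)/2$. Therefore

$$x^{k+1}-x^*=y-d\le\tfrac12(y+h\mathbf 1)\le\tfrac34r_k\mathbf 1.$$

The last claim of the theorem follows from the scaling (2.1), where now $\langle A\rangle=A$. □

Finally, we use Algorithm 1 as a preconditioner for problems whose nonlinearity is not diagonal. The outer iteration is the classical projection method [20] in the energy norm $\|x\|_A=(x^TAx)^{1/2}$. Theorem 3.3 makes each of its steps cheap.

**Theorem 3.7.** *Suppose that $A$ is symmetric and that Assumption 2.1 holds. Let $f=g+\Phi$, where for known constants $0<\mu\le L$ and all $x,x'\ge0$,*

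$$(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|_A^2,\qquad\|g(x)-g(x')\|_{A^{-1}}\le L\|x-x'\|_A.$$

*Then (1.1) has a unique solution $x^*$. For $\varepsilon\in(0,\frac12)$, a point $x\ge0$ with $\|x-x^*\|_A\le\varepsilon\|f(0)\|_2/\mu$ can be computed with $O((L/\mu)^2\log(1/\varepsilon))$ evaluations of $g$. Each of them is followed by*

$$O\big(\log(2\kappa)\log(2n\kappa L/\mu)\big)$$

*solves with matrices $A+\Omega$, and by at most as many evaluations of $\Phi$.*

**Proof.** By Gershgorin's theorem, $\|x\|\le\|x\|_2\le\|x\|_A\le\sqrt{2\kappa n}\,\|x\|$. Put $\gamma=\mu/L^2$ and $\lambda=\mu^2/L^2$. For $x\ge0$, let $T(x)$ solve the NCP for the mapping

$$z\mapsto Az+\gamma\Phi(z)+\gamma g(x)-Ax.$$

This mapping has the form (1.2). The fixed points of $T$ are exactly the solutions of (1.1).

For $z=T(x)$ and $z'=T(x')$, complementarity and the monotonicity of $\Phi$ give

$$\|z-z'\|_A^2\le(z-z')^T\big(A(x-x')-\gamma(g(x)-g(x'))\big).$$

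By the Cauchy–Schwarz inequality and the assumptions on $g$,

$$\|z-z'\|_A\le\sqrt{1-2\gamma\mu+\gamma^2L^2}\,\|x-x'\|_A\le(1-\lambda/2)\|x-x'\|_A.$$

Thus $x^*$ exists and is unique. From $\mu\|x^*\|_A^2\le-f(0)^Tx^*$ we get $\|x^*\|_A\le\|f(0)\|_2/\mu$.

Suppose that $x\ge0$ and $\|x-x^*\|_A\le R$. Then $\|T(x)-x\|\le2R$. Start Algorithm 1 at $x$ with $r_0=2R$ and $t=8\ln(64\kappa)$. After $O(\log(2n\kappa/\lambda))$ iterations it gives $\hat x\ge0$ with $\|\hat x-T(x)\|_A\le\lambda R/4$. Hence $\|\hat x-x^*\|_A\le(1-\lambda/4)R$. Repeating this step from $x=0$ and $R=\|f(0)\|_2/\mu$ proves the theorem. □

Any symmetric $H_+$-matrix can be used in Theorem 3.7 after scaling. Indeed, (2.1) gives $v_i\ge1/\|A\|$, so $\|A\|\,VAV$ satisfies Assumption 2.1(b) with $\kappa=K^2$. The ratio $L/\mu$ is unchanged by this scaling.

## 4. Computational cost

Table 1 compares the numbers of linear solves. The pivoting bound is for the exact solution, so our bounds do not supersede it at extremely high accuracy.

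**Table 1.** Linear solves needed for problem (1.1)–(1.2).

| Method | Matrix $A$ | Mapping $\Phi$ | Solves |
|---|---|---|---|
| Pivoting [7,8] | $H_+$ | zero | $O(n)$ |
| Interior-point [10] | $H_+$ | zero | $\tilde O(\sqrt n)$ |
| Interior-point [12] | symmetric $M$ | zero | $\tilde O(n^{1/3})$ |
| Algorithm 1 | $H_+$ | nondecreasing | $O(\log(2K)\log(1/\varepsilon))$ |
| Algorithm 2 | $M$ | nondecreasing, concave | $O(\log(1/\varepsilon))$ |

To obtain running times we use the following known result. We count arithmetic operations, exponentials, logarithms and evaluations of a single $\Phi_i$ at unit cost.

**Proposition 4.1** ([21,22])**.** *Let $B$ be a nonsingular $n\times n$ $M$-matrix with $m$ nonzero entries. Let $\bar K\ge\|B\|\|B^{-1}\|$ and $\zeta\in(0,\frac12)$ be given. For any $b$, a randomized algorithm finds $d$ with $\|Bd-b\|\le\zeta\|b\|$ in expected time $m\operatorname{polylog}(n\bar K/\zeta)$. If $B$ is symmetric and diagonally dominant, this can be done with the same work bound in expected parallel time $\operatorname{polylog}(n\bar K/\zeta)$.*

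The cited papers use Euclidean or energy norms and allow a small failure probability. The change of norm is absorbed in $\zeta$, and a failed run is detected from its residual and repeated.

**Corollary 4.2.** *Let $A$ be an $H_+$-matrix with $m$ nonzero entries, and let Assumption 2.1(a) hold. Let $\bar K\ge K$ be given and $\varepsilon\in(0,\frac12)$. A point $x\ge0$ satisfying (3.5) can be computed in expected time*

$$m\operatorname{polylog}(n\bar K)\,\log(1/\varepsilon).$$

*If $A$ is symmetric and satisfies Assumption 2.1(b), then $\|x-x^*\|\le\varepsilon\|f(0)\|$ can be achieved with expected work $m\operatorname{polylog}(n\kappa)\log(1/\varepsilon)$ and expected parallel time $\operatorname{polylog}(n\kappa)\log(1/\varepsilon)$.*

**Proof.** First let Assumption 2.1(b) hold, and take $t=8\ln(64\kappa)$. By (3.3) and $\delta_0<12.5\,\kappa t$, every entry of every $\Omega_j$ is at most $34\kappa t$. By (3.2), the right-hand sides have norm at most $17\kappa t$. The tolerance in (2.5) is at least $(64\kappa)^{-4}/100$. Also $\|(A+\Omega_j)^{-1}\|\le1$, by the argument of Lemma 2.2(i). Thus the condition numbers and the reciprocals of the required relative accuracies are bounded by a polynomial in $\kappa$.

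To remove the signs, we use the standard doubling of Gremban [23]. Write $A+\Omega_j=B_1+B_2$, where $B_2$ consists of the positive off-diagonal entries. The matrix

$$\hat B=\begin{pmatrix}B_1&-B_2\\-B_2&B_1\end{pmatrix}$$

is an $M$-matrix with the same diagonal dominance, and it is symmetric if $A$ is. Let $(d_1,d_2)$ solve the system with matrix $\hat B$ and right-hand side $(b,-b)$ up to a residual of norm $\eta$. Then $(d_1-d_2)/2$ solves $(A+\Omega_j)d=b$ up to a residual of norm at most $\eta$. Proposition 4.1 and Theorem 3.3 now give both bounds in this case.

For a general $H_+$-matrix, use Proposition 4.1 once to find $v$ with $\|\langle A\rangle v-2\cdot\mathbf 1\|\le1$. Then $v>0$ and $\|v\|\le3\|\langle A\rangle^{-1}\|$. The matrix $A\operatorname{diag}(v)$ satisfies Assumption 2.1(b) with $\kappa\le3K$. Apply the first part with $\varepsilon/3$ in place of $\varepsilon$. □

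We mention three applications.

(1) Examples 5.1 and 5.2 of [6], taken from [4], combine five-point $M$-matrices with $\Phi_i(\tau)=\tau/(1+\tau)$ and $\Phi_i(\tau)=\arctan\tau$. The second matrix is nonsymmetric. Theorem 3.6 gives the factor $3/4$ per solve on every mesh. Example 5.3 of [6] has the convex nonlinearity $e^\tau-1$ and $K=O(n^2)$, so Corollary 3.4 gives $O(\log n\log(1/\varepsilon))$ solves.

(2) Optimal stopping of a Markov chain with transition matrix $P$ and discount factor $\beta<1$ is an LCP with $A=I-\beta P$. Here $K\le2/(1-\beta)$, so the running time in Corollary 4.2 is polylogarithmic in $1/(1-\beta)$. The chain need not be reversible. By Remark 3.5(2), the same holds for stopping games with two obstacles.

(3) Finite element stiffness matrices need not be $H_+$-matrices. For scalar elliptic problems on meshes of bounded quality, however, they are spectrally equivalent to diagonally dominant matrices [24]. Theorem 3.7 carries such preconditioners over from linear systems to obstacle problems, with only polylogarithmic overhead.

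## 5. Conclusions

We proposed a bisection method for complementarity problems with an $H_+$-matrix and a diagonal monotone nonlinearity. Its parameter matrix is the smoothed modulus of the multiplier of an auxiliary box-constrained problem. With this choice, the number of linear solves is logarithmic in the condition number and in the accuracy, whatever the nonlinearity. For $M$-matrices with a concave nonlinearity, every solve reduces the error bound by a fixed factor.

The results are theoretical. We report no numerical experiments, and the constants have not been optimized. The analysis needs an $H_+$-matrix, either in the problem or as a preconditioner, and it gives no polylogarithmic bound for general positive definite problems. We do not know whether the product $\log(2K)\log(1/\varepsilon)$ can be replaced by a sum for arbitrary monotone $\Phi$.
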